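# Entropy Functions on Two-Dimensional Faces of the Polymatroidal Region Containing $U_{1,n}$: Wedges of Every Upper Semicomputable Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Chen showed that the 2-dimensional faces of the polymatroidal region spanned by a matroid and a rank-one matroid fall into four types. We show that this fails when the first matroid is replaced by an integer polymatroid. On a 2-dimensional face spanned by a polymatroid $P$ and the uniform matroid $U_{1,n}$, the entropy functions of finite-valued random variables fill a wedge $b>\beta a$, up to its boundary. The four types allow only $\beta=0$ and $\beta=\infty$. We prove that, as $n$ and $P$ vary, the finite slopes $\beta$ are exactly the nonnegative upper semicomputable real numbers.

## I. Introduction

Let $N_n=\{1,\dots,n\}$. A vector $(X_i,i\in N_n)$ of finite-valued random variables has the *entropy function* $\mathbf h(A)=H(X_A)$, $A\subseteq N_n$, with logarithms to base 2. These functions form the *entropy region* $\Gamma_n^*$. It lies in the *polymatroidal region* $\Gamma_n$, the cone of monotone submodular functions vanishing on $\emptyset$. For $n\ge4$, even the closure of $\Gamma_n^*$ is smaller than $\Gamma_n$ [1].

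One way to study $\Gamma_n^*$ is to intersect it with the faces of $\Gamma_n$. Matúš [2] and Chen and Yeung [3] did so for two 2-dimensional faces of $\Gamma_3$. Liu, Chen and Cheng treated all 2-dimensional faces of $\Gamma_4$ [4]. For general $n$, He and Chen [5] defined four types of faces spanned by an integer polymatroid $P$ and a rank-one matroid, and proved that these cover every case in which $P$ is a matroid. In particular, if the ray of a matroid $M$ contains no nonzero entropy function, then the face $(M,U_{1,n})$ has no entropic interior point [6, Theorem III.3]. Adding common information to all the variables never helps.

In this paper we show that for polymatroids it can help, and we determine how much may be needed. For every upper semicomputable $\beta>0$ we construct a 2-dimensional face $(P,U_{1,n})$ on which, for $a>0$,

$$a\,\mathbf r_P+b\,\mathbf r_{U_{1,n}}\ \text{ is entropic if } b>\beta a,\ \text{ and non-entropic if } b<\beta a.$$

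Such a face belongs to none of the four types. No other finite positive slope occurs. The degree $n$ and the rank of $P$ depend on $\beta$ and are very large, and the result concerns $\Gamma_n^*$ rather than its closure.

The statement has the form of Hochman and Meyerovitch's characterization of the entropies of multidimensional shifts of finite type [7]. In information theory, R. Chen [8] recently obtained semicomputable optimal constants and universal linear images of the closure of $\Gamma_n^*$. In our setting no projection is available, and the only parameter besides scale is a quantity added to every joint entropy.

Section II defines the slope. Section III proves the main result, Theorem 10. The idea is to force a local structure with few symmetries, and then to show that a sample space containing many linked copies of it must be large.

## II. Problem formulation

### A. Preliminaries on polymatroids and faces

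We write $\mathbf h(A|C)$ and $\mathbf h(A;B|C)$ for the usual linear expressions for conditional entropy and conditional mutual information. They are nonnegative on $\Gamma_n$. The cone $\Gamma_n$ is cut out by $\mathbf h(\emptyset)=0$ and the elemental inequalities $\mathbf h(i|N_n\setminus i)\ge0$ and $\mathbf h(i;j|C)\ge 0$. The linear span of a face is cut out by those that are tight on the face.

Let $\mathbf u$ be the rank function of $U_{1,n}$, so $\mathbf u(A)=1$ for $A\neq\emptyset$. Both $\mathbf u(A|C)$ and $\mathbf u(A;B|C)$ vanish when $C\ne\emptyset$.

As in [5], $F=(P,U_{1,n})$ denotes a 2-dimensional face whose extreme rays are generated by $\mathbf u$ and by an integer polymatroid $\mathbf r=\mathbf r_P$. Here $\mathbf r$ is *minimal*: its values have greatest common divisor 1. The pair $(a,b)$ stands for $a\mathbf r+b\mathbf u$. Some elemental inequality is tight at $\mathbf r$ but not at $\mathbf u$, so

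$$\mathbf r(i)+\mathbf r(j)=\mathbf r(ij)\quad\text{for some } i,j. \tag{1}$$

### B. Preliminaries on quasi-uniform vectors and computability

A random variable partitions the sample space into *blocks*. Two variables are *equivalent* if they have the same blocks.

Let $f$ be an integer-valued function on the nonempty subsets of a finite set $E$. For an integer $v\ge2$ and a rational $m>0$, a *$(v,m)$-model* of $f$ is a random vector $(X_i,i\in E)$ in which each $X_A$, $A\ne\emptyset$, is uniform on $mv^{f(A)}$ values. Put

$$\beta(f)=\inf\{\log m/\log v:\ f\text{ has a }(v,m)\text{-model}\},\qquad \inf\emptyset=\infty.$$

A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals. It is *lower semicomputable* if it is the supremum of one.

### C. The slope of $(P,U_{1,n})$

**Lemma 1** [9, Lemma 6]. *If $\mathbf h\in\Gamma_n^*$, $\lambda\geq0$ and $\varepsilon>0$, then $\lambda\mathbf h+\varepsilon\mathbf u\in\Gamma_n^*$.*

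**Definition 1.** The *slope* of $F=(P,U_{1,n})$ is
$$\beta(F)=\inf\{b/a:\ a>0,\ (a,b)\text{ is entropic}\}.$$
We call $F$ *wedge-type* if $0<\beta(F)<\infty$.

For $a>0$, the point $(a,b)$ is entropic if $b>\beta(F)a$, by Lemma 1, and non-entropic if $b<\beta(F)a$. So slope $0$ is the all-entropic type of [5], and slope $\infty$ is the non-entropic type. A wedge-type face has entropic points with $0<a<a+b<1$. The other two types exclude such points: Matúš-type requires $a+b\ge\log\lceil 2^a\rceil$, and Chen–Yeung-type requires $2^a\in\mathbb Z$.

**Example 1.** Both $(U_{3,4},U_{1,4})$ and $(V_8,U_{1,4})$ are 2-dimensional faces of $\Gamma_4$, where $V_8$ is the Vámos polymatroid [4]. The first has slope $0$, since $U_{3,4}$ is entropic. The second has slope $\infty$, since the inequality of [1] fails at $V_8$ and is tight at $\mathbf u$.

## III. Entropy functions on 2-dimensional faces $(P,U_{1,n})$

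### A. Slopes and models

The first lemma turns information equalities into identities between probabilities, as is done in [2]–[6].

**Lemma 2.** *Every 2-dimensional face $F=(P,U_{1,n})$ has $\beta(F)=\beta(\mathbf r)$. If $F$ is wedge-type and some $(a,\beta(F)a)$ with $a>0$ is entropic, then $\beta(F)=\log m/\log v$ for a rational $m$ and an integer $v\geq 2$.*

*Proof.* The entropy function of a $(v,m)$-model of $\mathbf r$ is $(\log v,\log m)\in F$. Hence $\beta(F)\le\beta(\mathbf r)$.

Conversely, let $X$ have entropy function $(a,b)$ with $a>0$. Each elemental equality valid on $F$ is a functional dependence or conditional independence of $X$. For each $x$ in the support, it is therefore satisfied by $A\mapsto-\log p(x_A)$. Thus

$$-\log p(x_A)=s(x)\,\mathbf r(A)+t(x),\qquad A\neq\emptyset. \tag{2}$$

The random variables $S=s(X)$ and $T=t(X)$ have means $a$ and $b$.

*Case 1: every $X_i$ determines $S$.* By (2), every $X_i$ also determines $T$. Condition on an event $(S,T)=(s,t)$ of probability $\pi>0$. Then each $X_A$ is uniform on $mv^{\mathbf r(A)}$ values, where $v=2^s$ and $m=\pi2^t$.

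Each number $v^{\mathbf r(N_n)-\mathbf r(A)}$ is a positive integer, because it counts the extensions of a value of $X_A$. These exponents have greatest common divisor 1. Indeed, if all $\mathbf r(A)$ with $A\ne\emptyset$ are congruent modulo $d$, then (1) makes them divisible by $d$. So $v$ is rational and has a positive power that is an integer. Hence $v$ is an integer.

Either $v=1$ and $m\ge1$, or we have a $(v,m)$-model. The latter occurs at least once, since $a>0$. In both cases $t\ge\log m\ge\beta(\mathbf r)s$. Averaging gives $b\ge\beta(\mathbf r)a$, and equality forces $\beta(\mathbf r)=\log m/\log v$ for some model.

*Case 2: some $X_k$ does not determine $S$.* For $C\ne\emptyset$, either $\mathbf r(i|C)=0$ and $X_C$ determines $X_i$, or $\mathbf r(i|C)>0$ and $X_{C\cup i}$ determines $S$ by (2). Consequently

$$\mathbf g(A)=I(X_A;S)+H(S)\mathbf u(A)$$

satisfies $\mathbf g(i;j|C)\ge0$ for $C\neq\emptyset$. It is also monotone and satisfies $\mathbf g(i;j)\ge0$, so it is a polymatroid. Its sum with the polymatroid $H(X_A|S)$ lies in the face $F$. Hence $\mathbf g=a'\mathbf r+b'\mathbf u$, and $a'>0$ because $\mathbf g(k)<\mathbf g(N_n)$.

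It follows that $\mathbf r(i|j)>0$ implies $\mathbf r(ij)=R$, where $R=\mathbf r(N_n)$. Divide $N_n$ into classes by the relation $\mathbf r(i|j)=\mathbf r(j|i)=0$. Then $\mathbf r$ equals $R$ on sets meeting two classes. It has a constant value $R-c_l$ on the nonempty subsets of class $l$, and $c_l+c_{l'}\le R$ for $l\ne l'$.

Over a large finite field $\mathbb F_v$, choose subspaces of $\mathbb F_v^R$ of dimensions $c_l$ with pairwise zero intersections. Their cosets give a $(v,1)$-model. So in this case $\beta(\mathbf r)=\beta(F)=0$. ∎

Call $f$ *proper* if it is nonconstant, has a model, and satisfies
$$\min_{i,j\in E}\,[f(i)+f(j)-f(\{i,j\})]=0,$$
where $i=j$ is allowed. The next lemma turns a proper function into a face. Its indexing and one-time pads are in the spirit of Chan and Grant [10].

**Lemma 3.** *For every proper $f$, there is a 2-dimensional face $(P,U_{1,n})$ of slope $\beta(f)$.*

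*Proof.* Take any $(v,m)$-model of $f$. For nonempty $A\subseteq E$, put $d_A=f(E)-f(A)$. Each value of $X_A$ has $v^{d_A}$ extensions to a value of $X_E$. Label them by $\mathbb Z_v^{d_A}$, and let $Y_A$ be the label of the one that occurs. Take uniform keys $K_A\in\mathbb Z_v^{d_A}$, independent of each other and of $X_E$. Add the variables

$$L_A=(X_A,K_A),\qquad L'_A=(X_A,K_A+Y_A).$$

The keys have $D=\sum_A d_A\ge1$ coordinates in total. Add also the $D+1$ *top variables* $(X_E,\kappa)$, where $\kappa$ is one of these coordinates or the sum of all of them.

Let $S$ be a nonempty set of variables. Put $B=E$ if $S$ contains a top variable or a pair $L_A,L_A'$. Otherwise let $B$ be the union of $S\cap E$ and all $A$ such that $L_A$ or $L'_A$ is in $S$. In both cases there is a $k\le D$, depending only on $S$, with two properties:

- $S$ is equivalent to $X_B$ together with $k$ uniform symbols of $\mathbb Z_v$, independent of each other and of $X_E$.
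- Given $X_E$, the set $S$ is equivalent to $k$ top variables.

Define $\mathbf r(S)=f(B)+k$. Every $(v,m)$-model of $f$ extends to one of $\mathbf r$, and $\mathbf r$ restricts to $f$. Hence $\beta(\mathbf r)=\beta(f)$.

The elemental inequalities with nonempty condition hold for $\mathbf r$ because they hold in the model. Every variable $i$ determines some $i'\in E$, so data processing in the model gives $\mathbf r(i;j)\ge\mathbf r(i';j')\ge0$. Thus $\mathbf r$ is a polymatroid. It is minimal, since it takes the values $f(E)$ and $f(E)+1$.

Let $\mathbf h$ lie in the smallest face containing $\mathbf r$ and $\mathbf u$. Every functional dependence or conditional independence of the model with nonempty condition holds at $\mathbf r$ and $\mathbf u$, and hence at $\mathbf h$.

Given $X_E$, any $D$ top variables are independent and determine the last one. So they all have the same value $a=\mathbf h(\,\cdot\,|E)\geq 0$, and $\mathbf h(S|E)=ka$. Given $X_A$, the variables $X_E,L_A,L_A'$ are pairwise independent, and any two determine the third. Therefore

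$$\mathbf h(E|A)=\mathbf h(E|L'_A)=\mathbf h(L_A|L'_A)=\mathbf h(L_A|A)=\mathbf h(L_A|E)=d_Aa.$$

It follows that
$$\mathbf h(S)=\mathbf h(B)+\mathbf h(S|E)=\mathbf h(E)+a\,(\mathbf r(S)-f(E)).$$
So $\mathbf h=a\mathbf r+b\mathbf u$. Also $b=\mathbf h(i;j)\ge0$ for a pair attaining the minimum in the definition of properness. Hence $\mathbf r$ and $\mathbf u$ span a 2-dimensional face, and Lemma 2 gives its slope. ∎

### B. From asymmetry to slope

A *specification* $\Sigma=(I,\Delta,f,g)$ consists of a finite set $I$, a family $\Delta\subseteq2^I$, a function $f:\Delta\to\mathbb Z_{\ge0}$, and a positive integer $g$. We require $\Delta$ to contain the singletons and to be closed under taking subsets. We call $\Sigma$ *complete* if $\Delta=2^I$.

A *solution of order* $q\ge2$ is a set $\Omega$ of $q^g$ equiprobable points with variables $X_i$, $i\in I$, such that $X_A$ is uniform on $q^{f(A)}$ values for every $A\in\Delta$. An *isomorphism* of solutions is a bijection that maps the blocks of each variable onto the blocks of the corresponding variable.

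**Definition 2.** A specification has *asymmetry* $\rho$ if the following hold.

- **(A1)** Every solution of order $q$ has a nonempty subset of probability at most $q^{-\rho}$ that is invariant under all automorphisms.
- **(A2)** For every $\varepsilon>0$, there is a solution of some order $q$ in which $\Omega$ is an abelian group and the translations by a subgroup $G$ of index at most $q^{\rho+\varepsilon}$ are automorphisms.

**Lemma 4.** *If a complete specification has asymmetry $\rho$, then $\beta(f')=\rho$ for some proper $f'$.*

*Proof.* Take a solution $\Omega$ of order $q$, and let $X_*$ be a constant. For distinct $c,d\in\{1,\dots,5\}$ and $i\in I\cup\{*\}$, define on $\Omega^5$ the variable

$$W^i_{cd}=\big(X_i(\omega_c),\ (\omega_k)_{k\ne c,d}\big).$$

A joint block of a nonempty set $S$ of these variables is a product of five sets. Each factor is a point or a block of some $X_A$, $A\subseteq I$. By completeness, every joint block has $q^{\delta(S)}$ points, where $\delta(S)\in[0,2g]$ does not depend on the solution.

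Put $f'(S)=4g-\delta(S)$. Then $f'(k)+f'(l)\ge f'(\{k,l\})$ for any two variables $k,l$, with equality for $W^*_{12}$ and $W^*_{34}$.

*Upper bound.* Take $\Omega$ and $G$ as in (A2), and let $G$ act diagonally on $\Omega^5$. It permutes the blocks of each $W^i_{cd}$, so their images partition $\Omega^5/G$.

Consider blocks of two of the variables through a common point. At least one of the five coordinates is constant on their union, so the quotient map is injective on that union. Hence, for any family of blocks through a common point, the intersection of the images is a bijective image of the intersection.

The joint blocks in the quotient therefore still have $q^{\delta(S)}$ points. The quotient has $[\Omega:G]\,q^{4g}$ points, so it is a $(q,[\Omega:G])$-model of $f'$. Thus $f'$ is proper and $\beta(f')\le\rho$.

*Lower bound.* Take any $(q,m)$-model of $f'$. Its support $\Omega'$ has $mq^{4g}$ equiprobable points, and the joint blocks of $S$ have $q^{\delta(S)}$ points. In particular, every functional dependence that holds on $\Omega^5$ holds on $\Omega'$.

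Call a joint block of $(W^*_{cd})_{d\ne c}$ a *$c$-fibre*. It has $q^g$ points. A block of $W_{cd}^*$ has $q^{2g}$ points, and it is a union of $c$-fibres as well as of $d$-fibres. A $c$-fibre and a $d$-fibre share at most one point. So this block is a square grid whose rows and columns are the two kinds of fibres.

On a 5-fibre, the partition induced by $W^i_{5d}$ does not depend on $d$. These partitions, for $i\in I$, make the fibre a solution of $\Sigma$ of order $q$. Within a block of $W^*_{5d}$, sliding along the $d$-fibres gives a bijection between any two 5-fibres. It is an isomorphism, because every $W^i_{5d}$ is constant on $d$-fibres.

Choose a set as in (A1) in one representative of each isomorphism class of solutions. Transport these sets to all 5-fibres. By invariance, the result does not depend on the isomorphisms used. The union $Z$ of the transported sets satisfies

$$0<|Z|\le q^{-\rho}\,mq^{4g},$$

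and $Z$ is a union of $d$-fibres for every $d\le4$. By the grid structure, $Z$ is a union of blocks of $W^*_{12}$, and also of blocks of $W^*_{34}$. The $q^{2g}$ points of one block of $W^*_{12}$ lie in distinct blocks of $W^*_{34}$. Hence $|Z|\ge q^{4g}$, and $m\ge q^\rho$. ∎

Next we remove the completeness assumption. The joint distributions outside $\Delta$ are hidden using the standard additive secret sharing scheme for a general access structure [11].

**Lemma 5.** *If some specification has asymmetry $\rho$, then so does a complete one.*

*Proof.* First give each $i$ a twin $i'$, and add $\{i'\}$ and $\{i,i'\}$ to $\Delta$, both with value $f(i)$. This forces $X_{i'}$ to be equivalent to $X_i$ and preserves the asymmetry. We keep the notation $(I,\Delta,f,g)$.

Take a solution in which $\Omega$ is an abelian group. For each $B\subseteq I$ with $B\notin\Delta$, split $\omega\in\Omega$ into shares $\kappa_{B,i}\in\Omega$, $i\in B$, with sum $\omega$. Let $\Omega'$ be the group of all such tuples $(\omega,(\kappa_{B,i}))$. On it define the variables

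$$\omega,\qquad K_i=(\kappa_{B,i})_{B\ni i},\qquad Y_i=(X_i(\omega),K_i).$$

Consider a set of these variables. Let $A$ consist of those $i$ for which it contains $K_i$ or $Y_i$.

- If $A\in\Delta$, then $\omega$ and all the shares in $K_A$ are independent and uniform. The set is equivalent to $(\omega,K_A)$, or to $(X_{A'},K_A)$ for some $A'\subseteq A$.
- If $A\notin\Delta$, then $K_A$ determines $\omega$, so the set is equivalent to $K_A$. This is uniform on $|\Omega|^c$ values, where $c=1+\sum_{B\notin\Delta}\min(|A\cap B|,|B|-1)$.

In both cases the set is uniform on a power of $q$ whose exponent does not depend on the solution. These exponents define a complete specification $\Sigma'$. It satisfies (A2), with the subgroup $\{\omega\in G\}$ of $\Omega'$.

For (A1), take any solution of $\Sigma'$ of order $q$. The independences and dependences above still hold, since the exponents determine them. Let $\Omega$ be the set of values of the variable $\omega$. Now $K_i$ is independent of $\omega$, and together they determine $Y_i$. So each value $k$ of $K_i$ defines a function $X_i^k=Y_i(\cdot,k)$ on $\Omega$.

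Let $A\in\Delta$, and choose arbitrary values $k_i$ of $K_i$ for $i\in A$. The event $K_A=k_A$ has positive probability. Given this event, $\omega$ is uniform and $Y_A$ is uniform on $q^{f(A)}$ values. Thus $(X_i^{k_i})_{i\in I}$ is a solution of $\Sigma$ for every choice of the $k_i$. Taking $A=\{i,i'\}$ shows that the blocks of $X_i^k$ do not depend on $k$.

An automorphism of the solution of $\Sigma'$ induces a permutation of $\Omega$. This permutation takes the blocks of $X_i^k$ to those of some $X_i^{k'}$, so it is an automorphism of the solution of $\Sigma$. The preimage under $\omega$ of the set given by (A1) is therefore invariant, and it has the same probability. ∎

### C. Specifications with prescribed asymmetry

Fix an upper semicomputable $\rho\in(0,2)$ and an integer $Q\ge2/\rho$. Then

$$\gamma=\frac{2}{Q\rho}\in(1/Q,1]$$

is lower semicomputable. We first express $\gamma$ as a density of tiles, by the classical simulation of Turing machines [12].

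A *tile system* consists of a finite set of tiles, finitely many forbidden finite patterns, and three subsets of tiles, called *wall*, *initial* and *marked*. A *tiling* is a nonempty finite set $\Lambda$ of cells, with two commuting permutations $\sigma$ (right) and $\tau$ (up) and a tile on each cell, in which no forbidden pattern occurs. It is *admissible* if every $\sigma$-cycle contains a wall tile and every $\tau$-cycle contains an initial tile.

**Lemma 6.** *There is a tile system for which the fraction of marked cells in admissible tilings has supremum $\gamma$.*

*Proof.* Write $\gamma=\sup\gamma_j$ for a computable sequence of positive rationals. Take a Turing machine that works between two end markers, within the cells of its nonempty binary input. It computes $\gamma_1,\gamma_2,\dots$ while space permits, and accepts on finding that the fraction of ones in the input is at most some $\gamma_j$. Accepted words have fraction at most $\gamma$. For each $j$, all sufficiently long words with fraction at most $\gamma_j$ are accepted.

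A tile carries a flag saying whether it is initial. It also carries either the wall symbol, or an input bit and the content of a tape cell, including the state if the head is there. It is marked if it has input bit 1. Forbid all violations of these local rules:

1. The flag is constant along rows. Being a wall, and the input bit, are constant along columns.
2. An initial non-wall cell has its input bit on the tape. It carries the head, in the start state, if its left neighbour is a wall, and no head otherwise.
3. A non-initial row arises from the row below by one step of the machine, with walls as end markers. Halted configurations stay unchanged.
4. A head directly below an initial cell is in the accepting state.

Each orbit of $\langle\sigma,\tau\rangle$ in an admissible tiling unrolls to a doubly periodic tiling of $\mathbb Z^2$. Wall columns and initial rows cut it into rectangles, each recording an accepting computation. So the marked fraction is at most $\gamma$.

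Conversely, take an accepting computation on a word of length $l$ with $k$ ones. With one wall column it wraps into an admissible torus of marked fraction $k/(l+1)$. ∎

Consider the following equations in noncommuting unknowns over $\mathbb F_2$. There is an unknown $p_c$ for each tile $c$, and $p_{\rm w},p_{\rm i},p_{\rm m}$ denote the sums of $p_c$ over the wall, initial and marked tiles.

- **(R1)** $e=\theta_1+\theta_2+\theta_3$ and $e^2=e$. Also $\eta=e\eta e$ for each $\eta$ among $\theta_1,\theta_2,\sigma,\bar\sigma,\tau,\bar\tau,p_c$.
- **(R2)** $\sigma\bar\sigma=\tau\bar\tau=e$ and $\sigma\tau=\tau\sigma$. Also $\theta_2$ commutes with $\theta_1$, $\sigma\theta_1\bar\sigma$, $\tau\theta_1\bar\tau$ and all $p_c$.
- **(R3)** $\sum_cp_c=e$, and $p_cp_{c'}=0$ for $c\ne c'$. For each forbidden pattern $(c_{ij})$, placed in $i,j\ge0$, we require $\prod_{i,j}\bar\sigma^i\bar\tau^jp_{c_{ij}}\tau^j\sigma^i=0$.
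- **(R4)** $\eta_1\big(e+\sigma(e+p_{\rm w})\big)=\eta_2\big(e+\tau(e+p_{\rm i})\big)=e$.
- **(R5)** $\sum_{k=1}^Q\lambda_k\,p_{\rm m}\,\nu_k=1$.

A *realization* on a finite $\mathbb F_2$-vector space $V\neq0$ assigns endomorphisms of $V$ to the unknowns. Three of them, $\theta_1(x)$, $\theta_2(y)$ and $\theta_3(x+y)$, may depend on $x,y\in V$ as indicated. The others are constant. We require (R1)–(R5) for all $x,y$. We also require a function $\phi:V^2\to V$ such that, for all $x,y,u$,

$$\begin{aligned}\phi(x,y+u)&=\phi(x,y)+\theta_1(x)u,\\ \phi(x+u,y)&=\phi(x,y)+\theta_2(y)u,\\ \phi(x+u,y+u)&=\phi(x,y)+\theta_3(x+y)u.\end{aligned}\tag{3}$$

**Lemma 7.** *Write $q=|V|$.*

1. *In every realization, the event $\theta_1(x)=\theta_2(y)=0$ has probability in $(0,q^{-\rho}]$ for uniform $(x,y)$.*
2. *For every $\varepsilon>0$, there is a realization in which $\phi,\theta_1,\theta_2,\theta_3$ are invariant under translation by a subgroup of $V^2$ of index at most $q^{\rho+\varepsilon}$.*

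*Proof.* 1) We may assume $\phi(0,0)=0$. By (3),
$$\phi(x,y)=\theta_2(0)x+\theta_1(x)y=\theta_1(0)y+\theta_2(y)x.$$
Hence
$$x*y:=(\theta_1(x)+\theta_1(0))y=(\theta_2(y)+\theta_2(0))x$$
is bilinear. The identity $\phi(u,u)=\theta_3(0)u$ gives $u*u=eu$. Since this is additive in $u$, the product $*$ is commutative. Multiplication by $x$ is therefore

$$\mu(x)=\theta_1(x)+\theta_1(0)=\theta_2(x)+\theta_2(0).$$

By (R1), $\mu(x)=e\mu(x)e$, and commutativity then gives $\mu(x)=\mu(ex)$. By (R2), the maps $\mu(x)$ commute with each other and with $\theta_1(0)$ and $\theta_2(0)$. In particular,
$$(x*y)*z=\mu(z)\mu(x)y=\mu(x)\mu(z)y=x*(y*z).$$

So $(eV,+,*)$ is a finite Boolean ring, which we identify with $\mathbb F_2^\Lambda$. By (R5), $e\ne0$, so $\Lambda\ne\emptyset$. Regard endomorphisms with $\eta=e\eta e$ as $\Lambda\times\Lambda$ matrices. Then $\mu(x)$ is uniform over the diagonal matrices.

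A matrix commuting with all diagonal matrices is diagonal. Thus $\theta_1(0)$ and $\theta_2(0)$ are diagonal, and $\theta_1(x)$ and $\theta_2(y)$ are independent uniform diagonal matrices. The event has probability $4^{-|\Lambda|}$.

By (R2), the $p_c$ are diagonal. Also $\sigma$ and $\tau$ are invertible matrices that conjugate diagonal matrices to diagonal matrices. They therefore permute the coordinate lines, and over $\mathbb F_2$ they are permutation matrices. By (R3), we have a tiling of $\Lambda$.

The indicator vector of a $\sigma$-cycle without a wall would lie in the kernel of $e+\sigma(e+p_{\rm w})$, contrary to (R4). The same argument applies to $\tau$, so the tiling is admissible. Now (R5) and Lemma 6 give

$$\log q=\dim V\le Q\operatorname{rank}p_{\rm m}\le Q\gamma|\Lambda|=2|\Lambda|/\rho .$$

Hence $4^{-|\Lambda|}\le q^{-\rho}$.

2) Take an admissible tiling $\Lambda$ with marked fraction $\gamma'\ge1/Q$ close to $\gamma$. Let $V=\mathbb F_2^\Lambda\oplus V'$ have dimension $Q\gamma'|\Lambda|$, and let $e$ be the projection onto the first summand. Let $x*y$ be the coordinatewise product of $ex$ and $ey$. Put

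$$\phi(x,y)=x*y,\quad\theta_1(x)=\mu(x),\quad\theta_2(y)=\mu(y),\quad\theta_3(x+y)=\mu(x+y)+e.$$

Take $\sigma,\tau$, their inverses $\bar\sigma,\bar\tau$, and the $p_c$ from the tiling, extended by zero on $V'$. Then (3) and (R1)–(R3) hold. Admissibility makes $\sigma(e+p_{\rm w})$ and $\tau(e+p_{\rm i})$ nilpotent, so (R4) can be solved. So can (R5), because $\dim V=Q\operatorname{rank}p_{\rm m}$. The required subgroup is $(\ker e)^2$, whose index is $4^{|\Lambda|}=q^{2/(Q\gamma')}$. ∎

It remains to express realizations by a specification. Recovering a group and its endomorphisms from functional dependences is a known technique, related to von Staudt's constructions; see Matúš [13], Li [14], and Kühne and Yashfe [15]. We prove the version we need, in which the endomorphisms depend on the sample point.

**Lemma 8.** *Suppose a set $\Omega$ of $q^5$ equiprobable points carries one variable for each nonzero linear form in five unknowns over $\mathbb F_2$. Suppose that the variables of any set of forms of rank $k$ are jointly uniform on $q^k$ values. Then $\Omega$ can be identified with $V^5$, for an $\mathbb F_2$-vector space $V$, so that each variable is equivalent to its form.*

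*Proof.* Write $X^S$ for the variable of the form $\sum_{i\in S}x_i$. The five variables $X^{\{i\}}$ identify $\Omega$ with a product. The variable $X=X^{\{1,\dots,5\}}$ is bijective in each coordinate. Let $V$ be its set of values, and let $0$ be its value at a base point. Label each coordinate by $V$ so that the base point is $(0,\dots,0)$ and $X(0,\dots,u,\dots,0)=u$.

Let $\varphi_S$ be $X$ evaluated with the coordinates outside $S$ set to $0$. The variable $X^S$ depends only on the coordinates in $S$, and it is equivalent to $X$ when the others are fixed. So it is equivalent to $\varphi_S$.

For disjoint nonempty $S,S'$, we therefore have $\varphi_{S\cup S'}=\varphi_S\circ_{S,S'}\varphi_{S'}$ for a binary operation on $V$. Evaluating at points supported on $\{i,j\}$ gives $\circ_{S,S'}=\circ_{i,j}$ for all $i\in S$, $j\in S'$. Hence $\circ_{i,j}=\circ_{k,j}=\circ_{i,k}$ for distinct $i,j,k$, and all these operations coincide. Call the operation $+$.

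It is cancellative and has neutral element $0$. Computing $\varphi_{\{1,2\}}$ and $\varphi_{\{1,2,3\}}$ in two ways shows that it is commutative and associative. So $V$ is an abelian group and $\varphi_S=\sum_{i\in S}x_i$. Finally, $(x_1+x_2,x_2+x_3)$ determines $x_1+x_3$. Comparing $(u,-u,u,0,0)$ with the base point gives $u+u=0$. ∎

**Proposition 9.** *For every upper semicomputable $\rho\in(0,2)$, there is a specification of asymmetry $\rho$.*

*Proof.* Introduce new unknowns for the subexpressions in (R1)–(R5), so that every equation reads $\zeta=1$, $\zeta=\eta+\theta$ or $\zeta=\theta\eta$. Zero is expressed by $\zeta=\zeta+\zeta$. Let $R_\theta$ list the forms on which the unknown $\theta$ may depend. It is $x$, $y$, $x+y$ for $\theta_1,\theta_2,\theta_3$, respectively. It is empty for the constant unknowns, and it is $(x,y)$ for the new ones.

*The specification.* Given a realization, let $\Omega=V^5$ have coordinates $(x,y,w_1,w_2,w_3)$. Take as variables the 31 nonzero linear forms, together with

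$$\Phi=w_3+\phi(x,y),\qquad [\theta;s,t]=(R_\theta,\ t+\theta s).$$

Here $\theta$ is any unknown, and $s,t$ are distinct nonzero forms in $w_1,w_2,w_3$.

Write $B\to X$ if the tuple $B$ determines $X$. The following hold for every basis $s,t,z$ of the forms in $w_1,w_2,w_3$.

- **(D1)** $(R_\theta,s,t)\to[\theta;s,t]$, $\ [\theta;s,t]\to R_\theta$, and $(s,[\theta;s,t])\to t$.
- **(D2)** $(z,[\theta;s,t])\to[\theta;s+z,t]$ and $(z,[\theta;s,t])\to[\theta;s,t+z]$.
- **(D3)** For equations $\zeta=1$, $\zeta=\eta+\theta$ and $\zeta=\theta\eta$, respectively,
$$\begin{aligned}(x,y,w_1+w_2)&\to[\zeta;w_1,w_2],\\ (x,y,[\eta;w_1,w_2],[\theta;w_1,w_3])&\to[\zeta;w_1,w_2+w_3],\\ (x,y,[\eta;w_1,w_2],[\theta;w_2,w_3])&\to[\zeta;w_1,w_3].\end{aligned}$$
- **(D4)** $(x,y,w_3)\to\Phi$ and $(x,y,\Phi)\to w_3$.
- **(D5)** $(y+w_1,[\theta_1;w_1,w_3])\to\Phi$, and $(x+w_1,[\theta_i;w_1,w_3])\to\Phi$ for $i=2,3$.

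Here (D1)–(D4) follow from the definitions and linearity, and (D5) follows from (3). For example, $\Phi=(w_3+\theta_1w_1)+\phi(x,y+w_1)$.

Each single variable, and each subtuple of a left-hand side, consists of linear forms in $x,y$ and of components that are independent and uniform given $(x,y)$. It is therefore uniform on a power of $q=|V|$ whose exponent does not depend on the realization.

For each left-hand side $B$, add one variable $J_B$ equal to the whole tuple. Let $\Delta$ consist of all subsets of the following sets:

- the set of linear forms;
- the sets $B\cup\{J_B\}$;
- the pairs $\{J_B,X\}$, where the variable $X$ occurs on the right of a listed dependence with left-hand side $B$.

Together with the exponents just described and $g=5$, this is a specification. Every solution of it satisfies (D1)–(D5).

*Proof of (A2).* Take the realization and subgroup $G_0\le V^2$ of Lemma 7(2), and put $G=G_0\times V^3$. A translation in $G$ changes $\Phi$ and each linear form by a constant. It changes $[\theta;s,t]$ by a function of $R_\theta$. So it is an automorphism.

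*Proof of (A1).* Take any solution, and identify its sample space with $V^5$ by Lemma 8. Fix $(x,y)$ and an unknown $\theta$. By (D1) and the prescribed sizes, $[\theta;s,t]$ is a function of $(s,t)$ that takes $q$ values and is bijective in $t$. So for each $u\in V$ there is a unique $\delta\in V$ such that adding $(u,\delta)$ to the values of $(s,t)$ leaves $[\theta;s,t]$ unchanged.

Make this move with $z$ fixed. By (D2), it also leaves $[\theta;s+z,t]$ and $[\theta;s,t+z]$ unchanged. The value of $z$ is arbitrary. Hence $\delta$ does not depend on the values of $s$ and $t$, and it is the same for the pairs of forms $(s,t)$, $(s+z,t)$ and $(s,t+z)$.

These substitutions connect all ordered pairs of distinct nonzero forms. So we may write $\delta=\theta u$. Composing moves shows that $\theta$ is additive. By (D1), it depends on $(x,y)$ only through $R_\theta$.

Add $(u,u,0)$, $(u,\eta u,\theta u)$ or $(u,\eta u,\theta\eta u)$ to $(w_1,w_2,w_3)$. This preserves the corresponding left-hand side in (D3), and so proves the corresponding equation.

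By (D4), a block of $\Phi$ has the form $\{w_3=\phi(x,y)\}$. Add $u$ to $y$ and $w_1$, and add $\theta_1(x)u$ to $w_3$. By (D5), this move preserves the block, which gives the first line of (3). For the other two lines, add $u$ to $x,w_1$ or to $x,y,w_1$, and use $\theta_2$ or $\theta_3$. We have obtained a realization.

The set $\{\theta_1(x)=\theta_2(y)=0\}$ is the union of those blocks of $(x,y)$ on which $[\theta_1;w_1,w_3]$, $[\theta_2;w_1,w_3]$ and $w_3$ are equivalent. It is thus invariant under all automorphisms, and Lemma 7(1) gives (A1). ∎

### D. All slopes of $(P,U_{1,n})$

**Theorem 10.** *A real number $\beta$ is the slope of a 2-dimensional face $(P,U_{1,n})$ of some $\Gamma_n$ if and only if it is nonnegative and upper semicomputable.*

*Proof.* A model of $\mathbf r$ is described by a finite array whose defining properties can be checked by counting. So the pairs $(v,m)$ admitting a model can be enumerated. By Lemma 2, a finite slope is upper semicomputable. It is nonnegative by definition.

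Conversely, slope $0$ occurs in Example 1. Let $\beta>0$ be upper semicomputable. Choose an integer $L>\beta/2$ and put $\rho=\beta/L$. Proposition 9 and Lemmas 5 and 4 give a proper function $f$ with $\beta(f)=\rho$.

A $(v,m)$-model of $Lf$ is a $(v^L,m)$-model of $f$. In the other direction, $L$ independent copies of a $(v,m)$-model of $f$ form a $(v,m^L)$-model of $Lf$. Hence $Lf$ is proper and $\beta(Lf)=L\rho=\beta$. Lemma 3 gives the face. ∎

Theorem 10 and Lemmas 1 and 2 give the following.

**Theorem 11.** *For every upper semicomputable $\beta>0$, there is a 2-dimensional face $F=(P,U_{1,n})$ of slope $\beta$, and it belongs to none of the four types of [5]. If, in addition, $\beta\neq\log m/\log v$ for all positive rationals $m$ and integers $v\ge2$, then*

$$F\cap\Gamma_n^*=\{(0,0)\}\cup\{(a,b):\ a\ge0,\ b>\beta a\}.$$

The additional condition holds for every noncomputable $\beta$. By the Gelfond–Schneider theorem, it also holds for $\beta=\sqrt2$.
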